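# Distributed Multitask Reinforcement Learning with Quadratic Convergence after $\tilde O(p+D\sqrt p)$ Rounds of Vector Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting the shared parameters of a multitask reinforcement learner over a network is a convex consensus problem. Distributed Newton methods solve it at a quadratic rate near the optimum, but reaching that neighbourhood is expensive. Accelerated methods pay a power of a condition number. Cutting-plane methods avoid this, yet take $\tilde O(Dp)$ rounds for $p$ parameters on a graph of diameter $D$. We give a randomised method that reaches the quadratic phase in $\tilde O(p+D\sqrt p)$ rounds, with one $p$-vector per message and polylogarithmic dependence on the conditioning. It synchronises the network only $\tilde O(\sqrt p)$ times while sending only $\tilde O(p^2)$ numbers per edge in total. Up to logarithms, the entire global phase therefore uses the traffic of a *single* Hessian.

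## 1 Introduction

Multitask reinforcement learning (MTRL) saves data by letting tasks share part of their policy parameters. When the tasks are spread over many processors, the shared part has to be fitted through communication. Tutunov, Kim and Bou-Ammar [1], building on [2], do this with a dual Newton method that exchanges vectors between neighbours. Their main theorem has two phases. In the first, the residual falls by a fixed amount per iteration, and this amount deteriorates polynomially with the dimension, the conditioning and the spectrum of the graph. In the second, the residual falls quadratically, down to a floor set by the precision of a linear solver.

The floor disappears once averages are computed exactly; see, for example, [8]. The first phase is the harder one, and two lines of work shorten it. The first uses acceleration. Gradient methods need $\tilde O(\sqrt\kappa)$ iterations for condition number $\kappa$ [3]. Second-order methods need $\tilde O(Q^{2/7})$, where $Q$ is a scaled initial residual [4, 5], and a recent gossip method needs $\tilde O(Q^{1/3})$ [6]. Reusing Hessians lowers the cost of such methods [7], but the dependence on conditioning stays polynomial.

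The second line trades conditioning for dimension. Cutting planes [9] need $\tilde O(p)$ gradients, but each one must cross the network before the next can be requested. Gaussian smoothing reduces the number of sequential steps for Lipschitz objectives in [10], at a polynomial price in the accuracy.

In this paper, we obtain the traffic of cutting planes *together with* $\tilde O(\sqrt p)$ synchronisations. We proceed in two steps. First, we track a Gaussian variational approximation of the objective as its temperature falls. Done directly, this would transmit a full matrix at every step, or $\tilde O(p^{5/2})$ numbers overall. Second, we show that each covariance update can be replaced by a random sketch of rank $\tilde O(\sqrt p)$. This is the main contribution. The sketching error can exceed the update itself by a factor of about $p^{1/4}$ in Frobenius norm, so a deterministic perturbation bound does not suffice. We prove that it nevertheless barely changes the smoothed value, gradient and Hessian.

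## 2 Background

**Consensus formulation.** In [1], task $t$ has parameters $\Theta_{\rm sh}\tilde\theta_t$. With the task-specific and variational parameters fixed, $x=\mathrm{vec}(\Theta_{\rm sh})\in\mathbb R^p$ solves
$$\min_x f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where $f_i$ is the loss of the tasks at node $i$.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable with bounded Hessian. The average satisfies $\gamma I\preceq\nabla^2f\preceq\Gamma I$ with $\gamma>0$, and $\nabla^2 f$ is $\delta$-Lipschitz.*

Assumption 1 of [1] imposes the last conditions on every $f_i$, and so implies ours. The nodes know $\gamma,\Gamma,\delta$ and a starting point $x_0$ with $\nabla f(x_0)\ne0$. We put
$$\kappa=\Gamma/\gamma,\qquad Q=\delta|\nabla f(x_0)|/\gamma^2 .$$

**Communication.** The nodes form a connected graph of diameter $D\ge1$ with a designated root. In one round, a node may send $B$ vectors of $\mathbb R^p$ to each neighbour. The case $B=1$ is that of [1].

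An *exchange of $j$ vectors* either broadcasts $j$ vectors from the root, or computes $j$ network averages and delivers them to all nodes. Pipelining on a breadth-first tree, built once in $O(D)$ rounds, does this in $O(D+j/B)$ rounds with at most $2j$ vectors per edge. We count communication only. Local computations, including Gaussian integrals of the local loss, are taken to be exact, as the local minimisations are in [1].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_1,\|\cdot\|_4$ for Schatten norms. Also $\mathrm{sym}(Y)=(Y+Y^\top)/2$ and $\xi\sim\mathcal N(0,I_p)$. Square brackets denote contraction of a symmetric tensor with vectors or matrices.

## 3 Consensus Optimisation as Variational Inference

To obtain an easy starting point, we modify $f$ outside a ball that contains its minimiser:
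$$\tilde f(x)=f(x)+50\Gamma\,(|x-x_0|-r_0)_+^2,\qquad r_0=|\nabla f(x_0)|/\gamma .$$
The minimiser and the minimum are unchanged. The condition number is at most $\bar\kappa=101\kappa$, and the added term is known to every node.

A *state* is a triple $(m,C,\beta)$ with $C$ invertible and $\beta>0$. It represents the approximation $\mathcal N(m,CC^\top)$ of the density proportional to $e^{-\beta\tilde f}$. To a state we attach
$$F(x)=\beta\tilde f(m+Cx),\qquad a=\mathbb E\nabla F(\xi),\qquad H=\mathbb E\nabla^2F(\xi),\qquad E=H-I .$$
The evidence lower bound is stationary exactly when $a=0$ and $E=0$ [12]. These equations also underlie the variational Newton method of [13]. We keep them approximately true while increasing $\beta$, in the spirit of annealing and its interior-point interpretation [14, 15]. This guarantees $f(m)-\min f\le 2p/\beta$.

## 4 Scalable Variational Path Following

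### 4.1 Matrix-Free Distributed Computation

All nodes store the same state. The vector $a$ and any product $Ev$ are network averages of local vectors. Hence a polynomial of degree $\ell$ in $E$ can be applied to a block of vectors in $\ell$ exchanges, without transmitting $H$.

For a sufficiently small absolute constant $c_0>0$, set
$$q=2\ln(2p\bar\kappa),\qquad \theta=c_0q^{-5/2},\qquad \lambda=20q,$$
$$\tau=\theta^2e^{-q},\qquad \ell=\lceil8\lambda+\ln(1/\tau)\rceil,\qquad b=\lceil\theta^{-5}\sqrt p\,\rceil .$$
Let $\mathrm{ch}$ and $\mathrm{sh}$ be the Taylor polynomials of $\cosh$ and $\sinh$ through degree $\ell$. We measure the failure of $E=0$ by
$$\Phi=\operatorname{tr}\mathrm{ch}(\lambda E),\qquad \nu=\|\mathrm{ch}(\lambda E)\|_F .$$
Note that $\Phi/\sqrt p\le\nu\le\Phi$. Random probes [22] give estimates $\hat\Phi$ and $\hat\nu$.

### 4.2 Solution Methodology

When $\Phi$ is small, we multiply $\beta$ by $1.02$. Otherwise we would like to replace $C$ by $C(I+\alpha U)$, where
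$$R=\frac{\mathrm{ch}(\lambda E/2)}{\sqrt{\hat\nu}},\qquad R'=-\frac{2\,\mathrm{sh}(\lambda E/2)}{\sqrt{\hat\nu}},\qquad U=RR'\approx-\frac{\sinh(\lambda E)}{\hat\nu}. \tag{1}$$
The matrix $U$ is too large to send. The root instead draws a $p\times b$ standard Gaussian matrix $G$, and the network computes the three blocks $RG$, $R'G$ and $UR'G$. Each node then forms
$$\tilde U=\tfrac1b\,\mathrm{sym}\big(RG\,(R'G)^\top\big),\qquad \Sigma_\alpha=I+\tfrac1b\,\mathrm{sym}\big(RG\,(2\alpha R'G+\alpha^2UR'G)^\top\big). \tag{2}$$
These are unbiased estimates of $U$ and $(I+\alpha U)^2$.

Two features of (2) matter in the proof. The random matrix sits *between* two factors of bounded Schatten 4-norm, and it is the *covariance* that is unbiased, rather than its square root. The mean is updated by a predictor and a corrector. A grid of step sizes is tested in parallel, and a step is accepted only if it lowers the estimated potential.

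Several ingredients come from interior-point methods. Predictor–corrector steps are classical [23]. Cohen, Lee and Song [16] combine a $\cosh$ potential with randomly sparsified steps for linear programs, and a matrix version of the potential appears in [17]. Stability of Gaussian-smoothed Hessians is used for parallel optimisation in [18]. The estimates needed here, where the covariance moves and is sketched, are proved in Appendix B. Appendix A gives the algorithm.

**Theorem 1.** *Let Assumption 1 hold and let $\omega\in(0,\frac12]$. Put $L=\ln\big(2p\kappa(1+Q)/\omega\big)$ and $c_1=\gamma^2/\delta$. All nodes running Algorithm 1 hold the same iterates. With probability at least $1-\omega$, these pass through two phases.*

**Geometric Decrease:** *after $r$ increases of $\beta$,*
$$|\nabla f(m)|\le 2\cdot10^5\,\kappa\sqrt p\;1.02^{-r/2}\,|\nabla f(x_0)| .$$
*A point $x_s$ with $|\nabla f(x_s)|\le c_1$ is reached after $O(L^{4.5}\sqrt p)$ exchanges that contain $O(L^{17}p)$ vectors in total. The number of rounds is therefore*
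$$O\big(L^{17}\,p/B+L^{4.5}D\sqrt p\,\big).$$

**Quadratic Decrease:** *for every $l\ge1$,*
$$|\nabla f(x_{s+l})|\le\frac{2c_1}{2^{2^l}},$$
*and each of these iterations takes $O(p/B+D)$ rounds.*

*The constants in $O(\cdot)$ are absolute.*

## 5 Comparison & Results

**Communication Overhead:** The table gives the cost of reaching the quadratic phase. Every method is run over the same tree with $B=1$, and logarithms are suppressed.

| Method | Exchanges | Numbers per edge | Rounds |
|---|---|---|---|
| Accelerated gradient [3] | $\sqrt\kappa$ | $p\sqrt\kappa$ | $D\sqrt\kappa$ |
| Accelerated Newton, full Hessians [4, 5] | $Q^{2/7}$ | $p^2Q^{2/7}$ | $(p+D)Q^{2/7}$ |
| Cutting planes [9] | $p$ | $p^2$ | $Dp$ |
| **Theorem 1** | $\sqrt p$ | $p^2$ | $p+D\sqrt p$ |

The gain over cutting planes is a factor $\min\{D,\sqrt p\}$ in rounds. For example, if $D=\sqrt p$, $\kappa=p^2$ and $Q=p^{7/2}$, the best earlier entry is $p^{3/2}$ and ours is $p$. On well-conditioned problems the first two rows can be smaller, and interleaving the methods attains the minimum.

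Both exponents agree with known oracle barriers. Minimising an ill-conditioned quadratic takes $\Omega(p)$ gradients [11]. Minimising a Lipschitz convex function to inverse-polynomial accuracy takes $\tilde\Omega(\sqrt p)$ batches of polynomially many queries [10]. These results concern oracle models, and we do not prove a lower bound for arbitrary network protocols.

**The Dual Residual:** The theorem of [1] measures the dual gradient, which under its assumptions is controlled by our residual. Given $x$, choose multipliers whose Laplacian image at node $i$ is $\nabla f(x)-\nabla f_i(x)$. This is possible because these vectors sum to zero. The local minimisers then lie within $|\nabla f(x)|/\gamma$ of $x$. So the dual gradient has norm at most $\mu_n\sqrt n\,|\nabla f(x)|/\gamma$, where $\mu_n$ is the largest Laplacian eigenvalue.

## 6 Conclusions & Future Work

The quadratic phase of distributed Newton can be reached with $\tilde O(\sqrt p)$ synchronisations and, at the same time, $\tilde O(p^2)$ numbers per edge. The result is theoretical: the constants and logarithmic factors are large, arithmetic is exact, and we report no experiments. Natural next steps are to reduce these factors and to bound the local sampling work.

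---

# Supplementary Material

## A Algorithmic Details

Define the grid of step sizes and the remaining parameters by
$$\mathcal A=\{j\theta^2p^{-1/4}:1\le j\le\lceil2p^{1/4}/\theta\rceil\},\qquad r_{\max}=\Big\lceil\frac{2\ln(2\cdot10^5\kappa\sqrt p\,(1+Q))}{\ln1.02}\Big\rceil,$$
$$N=\big\lceil4(r_{\max}+1)(10\sqrt p/\theta+1)+8\ln(2/\omega)\big\rceil,\qquad b'=\Big\lceil1600\,\theta^{-2}\ln\frac{8N(|\mathcal A|+1)}{\omega}\Big\rceil .$$
We use two subroutines on a state.

* **Centre.** Repeat $m\leftarrow m-Ca$ a total of $\ell$ times, recomputing $a$ each time.
* **Estimate.** Draw $b'$ fresh standard Gaussian vectors $g$. Let $\hat\Phi$ be the mean of $g^\top\mathrm{ch}(\lambda E)g$ and let $\hat\nu^2$ be the mean of $|\mathrm{ch}(\lambda E)g|^2$.

**Algorithm 1: Sketched Variational Newton**

**Initialisation:** Set $m=x_0$, $C=10^4r_0I$ and $\beta=(10^{10}\Gamma r_0^2)^{-1}$. Centre.

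**Step 1:** While $|\nabla f(m)|>c_1$, perform the following *pass*.

1. Estimate $\hat\Phi,\hat\nu$. If $\hat\Phi\le5p$, set $\beta\leftarrow1.02\beta$ and end the pass.
2. Draw $G$ and form $\tilde U$ and $\Sigma_\alpha$, $\alpha\in\mathcal A$, as in (2).
3. Compute the predictor $\tilde u=-\sum_{j=0}^{\ell}(-E)^j\,\mathbb E_\xi[\nabla^2F(\xi)\tilde U\xi]$.
4. In parallel for all $\alpha\in\mathcal A$ with $\Sigma_\alpha\succ0$, centre the candidate $(m+\alpha C\tilde u,\;C\Sigma_\alpha^{1/2},\;\beta)$. Then compute its vector $a'$ and its estimates $\hat\Phi',\hat\nu'$.
5. Move to the first candidate that satisfies
$$|a'|\le\tau,\qquad \hat\Phi'+\theta\hat\nu'/5\le\hat\Phi-q\theta\hat\nu/4. \tag{3}$$
If there is none, keep the current state.

**Step 2:** From $x_s=m$, iterate $x\leftarrow x-\nabla^2f(x)^{-1}\nabla f(x)$. Each iteration is one exchange of $p+1$ vectors.

## B Theoretical Guarantees

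Section B.1 contains the deterministic estimates and Section B.2 controls the sketch. Section B.3 analyses one pass, and Section B.4 proves Theorem 1.

In B.1–B.3, $O(\cdot)$ hides absolute constants that do not depend on $c_0$. We take $c_0$ small enough for the finitely many inequalities that require it. We use $q\ge10$, $1+\ln p\le q$, and
$$\eta:=q(\sqrt p/b)^{1/2}\le\sqrt{c_0}\,\theta^2,\qquad \tau\sqrt q\,p^{1/4}\le\theta^2 .$$

### B.1 Smoothed Function Properties

Call $F$ *regular* if it has a Lipschitz gradient and $\Lambda\preceq\nabla^2F\preceq\bar\kappa\Lambda$ almost everywhere for some $\Lambda\succ0$. The function attached to a state is regular, and invertible affine substitutions preserve regularity. Put
$$T_k(y,\Sigma)=\nabla_y^k\,\mathbb EF(y+\Sigma^{1/2}\xi).$$
These are symmetric tensors, smooth in $y$ and in $\Sigma\succ0$. By the heat equation, the derivative of $T_k$ in the covariance direction $X$ is $\frac12T_{k+2}[X]$. Unless stated otherwise, omitted arguments are $(0,I)$. Thus $a=T_1$ and $H=T_2$.

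The first lemma is a form of the level-$k$ inequality [19].

**Lemma 1.** *Let $\pi$ be a sum of squares of affine functions of $\xi$, and let $\pi\le w\le\bar\kappa\pi$. For every polynomial $Z$ in $\xi$ of degree at most $k$,*
$$\mathbb E[w|Z|]\le e\,q^{k/2}\,(\mathbb Ew)\,(\mathbb EZ^2)^{1/2}.$$

**Proof.** An affine function $h$ satisfies $\mathbb Eh^4\le3(\mathbb Eh^2)^2$. Hence $(\mathbb Ew^2)^{1/2}\le\sqrt3\,\bar\kappa\,\mathbb E\pi\le2\bar\kappa\,\mathbb Ew$. By Hölder's inequality,
$$\mathbb E[w|Z|]\le(\mathbb Ew)^{1-2/q}(\mathbb Ew^2)^{1/q}(\mathbb E|Z|^q)^{1/q}\le(2\bar\kappa)^{2/q}(\mathbb Ew)(\mathbb E|Z|^q)^{1/q}.$$
Now $(2\bar\kappa)^{2/q}\le e$, and Gaussian hypercontractivity [19] gives $(\mathbb E|Z|^q)^{1/q}\le(q-1)^{k/2}(\mathbb EZ^2)^{1/2}$. ∎

**Lemma 2.** *Let $F$ be regular, $\|S-I\|\le\frac12$ and $M=\nabla^2F(y+S\xi)$. Evaluate all $T_k$ at $(y,SS^\top)$. For every matrix $W$ and all unit vectors $v,v'$:*

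1. $\mathbb E[(W\xi)^\top MW\xi]=O(q\|T_2\|\,\|W\|_F\|W\|_1)$.
2. $\|T_{k+2}[v,v']\|_F=O(q^{k/2}\|T_2\|)$ *for* $0\le k\le4$.
3. $|T_3[W]|^2=O(q\|T_2\|^2\|W\|_F\|W\|_1)$ *and* $\|T_3[v]\|_4=O(q^{3/4}\|T_2\|)$.

**Proof.** Replacing $F$ by $F(y+S\,\cdot)$ changes all the norms involved by bounded factors, so assume $y=0$ and $S=I$. Integration by parts gives $T_{k+2}=\mathbb E[M\otimes\mathrm{He}_k(\xi)]$, where $\mathrm{He}_k$ is the Hermite tensor. In particular, $\mathrm{He}_1=\xi$ and $\mathrm{He}_2=\xi\xi^\top-I$.

(1) Let $W_s=\mathrm{sym}(W)$. Since $T_4$ is symmetric in all four indices,
$$\mathbb E[(W\xi)^\top MW\xi]=\operatorname{tr}(W^\top T_2W)+T_4[W_s,W_s],$$
$$T_4[W_s,W_s]=\mathbb E\big[\langle W_s,M\rangle(\xi^\top W_s\xi-\operatorname{tr}W_s)\big].$$
We have $|\langle W_s,M\rangle|\le w:=\langle|W_s|,M\rangle$, where $|W_s|=(W_s^2)^{1/2}$. Also $\mathbb Ew\le\|T_2\|\|W\|_1$, and the quadratic factor has second moment $2\|W_s\|_F^2$. Apply Lemma 1 with constant $\pi$. The trace term is at most $\|T_2\|\|W\|_F\|W\|_1$.

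(2) For a symmetric tensor $Y$ of order $k$, the polynomial $\langle\mathrm{He}_k,Y\rangle$ has second moment $k!\|Y\|_F^2$. Apply Lemma 1 with $w=\frac12(v^\top Mv+v'^\top Mv')\ge|v^\top Mv'|$.

(3) We have $T_3[v,W]=\mathbb E[v^\top MW\xi]$. Cauchy–Schwarz and part 1 give the first claim. Now let $W$ be the partial isometry formed from the top $j$ singular pairs of $T_3[v]$, so that $\|W\|_F\|W\|_1=j^{3/2}$. The $j$-th singular value is at most $T_3[v,W]/j=O(\sqrt q\,\|T_2\|j^{-1/4})$. Sum the fourth powers, using $\sum_{j\le p}1/j\le q$. ∎

For $z=(y,Y)$, write $S=I+Y$ and $V=y+Y\xi$. Define
$$d_z=F(\xi+V)-F(\xi)-\langle\nabla F(\xi),V\rangle,\qquad\Psi(z)=\mathbb Ed_z+\tfrac12\|Y\|_F^2,$$
$$a_z=\mathbb E\nabla F(\xi+V),\qquad A_z=\mathbb E\nabla^2F(\xi+V).$$
The function $\Psi$ is nonnegative and strongly convex. The set $\Omega=\{\Psi\le\theta^2\}$ is compact and convex, and $\|Y\|_F\le\sqrt2\theta$ on it.

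**Lemma 3.** *Let $F$ be regular with $\|H-I\|\le\frac14$, and let $z\in\Omega$. Then*
$$\|S^\top A_zS-H\|_4=O(q^{3/4}\theta),\qquad\|A_z-I\|\le\tfrac13 .$$
*If moreover $Hy+T_3[Y]=0$, then $|a_z-a|=O(\sqrt q\,\theta^2)$.*

**Proof.** Integration by parts gives $\nabla_Y\Psi=A_zS-H+Y$. Let $\bar A=\max\{1,\max_\Omega\|A_z\|\}$. Fix a partial isometry $W$ of rank $j$ and put $\psi(t)=\Psi(y,Y+tW)$.

Between $0$ and the minimiser of $\psi$, the argument stays in $\Omega$. There $\psi''=O(q\bar Aj^{3/2})$ by Lemma 2(1). Integrating $(\psi'^2)'=2\psi'\psi''$ over this interval gives
$$\psi'(0)^2\le2\psi(0)\sup\psi''=O(q\bar Aj^{3/2}\theta^2).$$
Therefore the $j$-th singular value of $\nabla_Y\Psi$ is $O(\sqrt{q\bar A}\,\theta j^{-1/4})$ throughout $\Omega$.

Taking $j=1$ yields $\bar A\le1.3+O(\sqrt q\,\theta)\bar A$, so $\bar A\le2$. Summing fourth powers gives $\|A_zS-H+Y\|_4=O(q^{3/4}\theta)$. Since $\|Y\|_4\le\sqrt2\theta$, both $S^\top A_zS-H$ and $A_z-H$ have 4-norm $O(q^{3/4}\theta)$. This proves the first two claims.

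For the last one, differentiate $d_z$ in $\xi$ and use $\mathbb E\nabla_\xi d_z=\mathbb E[d_z\xi]$:
$$\mathbb E[d_z\xi]=S^\top(a_z-a)-\mathbb E[\nabla^2F(\xi)V]=S^\top(a_z-a)-Hy-T_3[Y].$$
Lemma 1, with $w=d_z$ and $\pi=\frac12V^\top\Lambda V$, bounds the norm of the left side by $e\sqrt q\,\theta^2$. ∎

**Lemma 4.** *Let $F$ be regular with $\|H-I\|\le\frac14$, and suppose $\zeta:=|a|+|y_0|\le\theta/3$. The iterates $y_{j+1}=y_j-T_1(y_j,I)$ satisfy*
$$|y_j|\le3\zeta,\qquad|T_1(y_j,I)|\le3^{-j},$$
$$\|T_2(y_j,I)-H\|_4=O(q^{3/4}\theta),\qquad T_0(y_j,I)\ge T_0-3\zeta^2 .$$

**Proof.** By Lemma 3, $\Psi(y,0)\le\frac23|y|^2$ as long as a ray from the origin remains in $\Omega$. Thus $(y,0)\in\Omega$ whenever $|y|\le\theta$, and $\|T_2(y,I)-I\|\le\frac13$ on this ball.

A step within the ball divides $|T_1|$ by at least 3. Initially $|T_1(y_0,I)|\le|a|+\frac43|y_0|$. By induction, $|y_j|\le|y_0|+\frac32|T_1(y_0,I)|\le3\zeta\le\theta$. The Hessian bound is Lemma 3. Finally, convexity gives $T_0(y_j,I)\ge T_0-|a||y_j|$. ∎

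### B.2 Sketching Error Bounds

**Lemma 5.** *Let $F$ be regular with $\|H\|\le2$. Let $R,R'$ be any fixed $p\times p$ matrices with $\|R\|_4,\|R'\|_4\le3$, and put*
$$X=\mathrm{sym}\big(R(GG^\top/b-I)R'^\top\big).$$
*With probability at least $0.9$, each of the following is $O(\eta)$:*
$$\|X\|,\qquad|T_0(0,I+X)-T_0|,\qquad|T_1(0,I+X)-T_1|,\qquad\|T_2(0,I+X)-T_2\|_4 .$$

**Proof.** Let $\mu=\sqrt p/b$, so that $\eta^2=q^2\mu$. Note that $\|R\|_F^2,\|R'\|_F^2\le9\sqrt p$.

*Interpolation.* Realise $G$ as the value at time 1 of a matrix $G_t$ of independent Brownian motions, with columns $g_i(t)$. Then
$$X_t=\mathrm{sym}\big(R(G_tG_t^\top/b-tI)R'^\top\big)$$
is a martingale from $0$ to $X$. Let $r_j,r'_j$ be the columns of $R,R'$, and put $v_i=Rg_i(t)/b$ and $v_i'=R'g_i(t)/b$. We have
$$dX_t=\sum_{i,j}Z_{ij}\,d(G_t)_{ji},\qquad Z_{ij}=\mathrm{sym}(r_jv_i'^\top+v_ir_j'^\top).$$

*Localisation.* The submartingale $\rho_t=\sum_i(|v_i|^2+|v_i'|^2)$ satisfies $\mathbb E\rho_1=O(\mu)$. By [20], the sample covariance $\hat\Sigma$ of $b$ independent $\mathcal N(0,\Sigma)$ vectors satisfies
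$$\mathbb E\|\hat\Sigma-\Sigma\|=O\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/b}+\operatorname{tr}\Sigma/b\big).$$
Applied to the vectors $(Rg_i(1),R'g_i(1))$, this gives $\mathbb E\|X_1\|=O(\sqrt\mu)$.

By Doob's inequality there is an absolute constant $c_2$ such that, with probability at least $0.95$,
$$\rho_t<c_2\mu\quad\text{and}\quad\|X_t\|<c_2\sqrt\mu\qquad\text{for all }t\le1. \tag{4}$$
Let $t_*$ be the first time that an inequality in (4) fails or $\|T_2(0,I+X_t)\|=3$. Put $t_*=1$ if there is no such time. Up to $t_*$, Lemma 2 applies at $(0,I+X_t)$. With all tensors evaluated there, Itô's formula gives, for $k=0,1,2$,
$$dT_k=\frac12\sum_{i,j}T_{k+2}[Z_{ij}]\,d(G_t)_{ji}+\frac18\sum_{i,j}T_{k+4}[Z_{ij},Z_{ij}]\,dt .$$

*Drift.* By symmetry of $T_{k+4}$, the last sum equals
$$\sum_i\Big(T_{k+4}[v_i',v_i',RR^\top]+2T_{k+4}[v_i,v_i',RR'^\top]+T_{k+4}[v_i,v_i,R'R'^\top]\Big).$$
The three matrices have Frobenius norm at most 9. By Lemma 2(2), the drift has Frobenius norm $O(q^2\rho_t)=O(\eta^2)$.

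*Martingale part for $k=0,1$.* For any vector $v$,
$$\sum_jT_2[v,r_j]^2=|R^\top T_2v|^2=O(|v|^2),$$
$$\sum_j|T_3[v,r_j]|^2=\|T_3[v]R\|_F^2\le\|T_3[v]\|_4^2\|R\|_4^2=O(q^{3/2}|v|^2).$$
The same bounds hold for $R'$. So both stopped martingales have second moment $O(\eta^2)$.

*Martingale part for $k=2$.* Fix $v$ and let $\mathsf V=\sum_jT_4[v,r_j]^2$. Let $(s_j,e_j)$ be the eigenpairs of $RR^\top$ and $(s_l',e_l')$ those of $\mathsf V$. Then
$$\|\mathsf V\|_F^2=\sum_{j,l}s_js_l'\,|T_4[v,e_j,e_l']|^2 .$$
The array $|T_4[v,e_j,e'_l]|^2$ has row sums $\|T_4[v,e_j]\|_F^2$ and column sums $\|T_4[v,e_l']\|_F^2$. All are $O(q^2|v|^2)$ by Lemma 2(2). Schur's test bounds its operator norm by the same quantity. Hence $\|\mathsf V\|_F=O(q^2|v|^2\|RR^\top\|_F)=O(q^2|v|^2)$, and likewise for $R'$.

Symmetric matrices satisfy $(Y+Y')^2\preceq2Y^2+2Y'^2$. Therefore the coefficients $\mathsf D_{ij}=\frac12T_4[Z_{ij}]$ obey
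$$\Big\|\sum_{i,j}\mathsf D_{ij}^2\Big\|_F=O(q^2\rho_t)=O(\eta^2).$$
Let $\mathsf M_t$ be the stopped martingale part of $T_2$, which is bounded. The Itô drift of $\operatorname{tr}\mathsf M_t^4$ is
$$\sum_{i,j}\Big(4\operatorname{tr}(\mathsf M_t^2\mathsf D_{ij}^2)+2\operatorname{tr}\big((\mathsf M_t\mathsf D_{ij})^2\big)\Big)\le6\|\mathsf M_t\|_4^2\,\Big\|\sum_{i,j}\mathsf D_{ij}^2\Big\|_F .$$
So $\chi=\sup_{t\le1}\mathbb E\|\mathsf M_t\|_4^4$ satisfies $\chi\le O(\eta^2)\sqrt\chi$. This gives $\chi=O(\eta^4)$.

*Conclusion.* By Markov's inequality, with probability at least $0.95$ the changes of $T_0,T_1,T_2$ up to $t_*$ are all $O(\eta)$ in the stated norms. In that case $\|T_2\|<3$ at $t_*$. If (4) also holds, then $t_*=1$. ∎

### B.3 Progress of One Pass

On $[-\lambda,\lambda]$, the Taylor remainders of $\mathrm{ch}$ and $\mathrm{sh}$ are at most $\sum_{k>\ell}(e\lambda/k)^k\le e^{-\ell}\le\tau e^{-8\lambda}$. So for symmetric $E$ with $\|E\|\le1$,
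$$\|\mathrm{ch}(\lambda E)-\cosh\lambda E\|_1\le\tau,\qquad\|2\,\mathrm{sh}(\lambda E/2)\,\mathrm{ch}(\lambda E/2)-\sinh\lambda E\|_1\le\tau. \tag{5}$$
Everywhere, $1\le\mathrm{ch}\le\cosh$ and $|\mathrm{sh}|\le|\sinh|$, and $\mathrm{ch}(t)$ increases with $|t|$. Evaluating $\mathrm{ch}$ at $\lambda/8$ and $\lambda/40$ shows that, for any state,
$$\Phi\le e^{2q}\ \Rightarrow\ \|E\|\le\tfrac18,\qquad\qquad\Phi\le6p\ \Rightarrow\ \|E\|\le\tfrac1{40}. \tag{6}$$
Call a state *valid* if $\Phi\le e^{2q}$ and $|a|\le2\tau$.

**Lemma 6.** *Fix a valid state with $\Phi\ge4p$, and fix $\hat\nu\in[0.9\nu,1.1\nu]$. With probability at least $\frac12$ over $G$, some centred candidate satisfies*
$$|a'|\le\tau,\qquad\Phi'\le\Phi-q\theta\nu/2,\qquad\nu'\le3\nu .$$

**Proof.** Let $P=\cosh(\lambda E)/\hat\nu$. The matrices $H,P,R,R',U$ are symmetric and commute. We have $\nu\ge4\sqrt p$. Together with (1), (5) and $\sinh^2=\cosh^2-1$, this gives
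$$-P\preceq U\preceq P,\qquad\tfrac12\le\|U\|_F\le\|P\|_F\le1.2,\qquad\|R\|_4,\|R'\|_4\le3 .$$

*Step 1: a step size that does not depend on $G$.* Let $u=-H^{-1}T_3[U]$. Since $\|U\|_1=O(\sqrt p)$, Lemma 2(3) gives $|u|=O(\sqrt q\,p^{1/4})$.

Put $\psi(\alpha)=\Psi(\alpha u,\alpha U)$. Then $\psi(0)=\psi'(0)=0$ and $\psi(\alpha)\ge\alpha^2/8$. While $\psi\le\theta^2$, Lemmas 2(1) and 3 give $\psi''=O(q\sqrt p)$, and hence $\psi'=O(\sqrt q\,p^{1/4}\theta)$. In this range, $\psi$ grows by $O(\sqrt q\,\theta^3)$ per grid interval. So there is $\alpha\in\mathcal A$ with
$$\theta^2/4\le\psi(\alpha)\le\theta^2,\qquad\alpha\le3\theta .$$
Fix this $\alpha$. Let $z=(\alpha u,\alpha U)$, $S=I+\alpha U$ and $F_1(x)=F(\alpha u+Sx)$. Write $T^{(1)}_k$ for the tensors of $F_1$. Lemma 3 gives
$$|T_1^{(1)}|=O(\sqrt q\,\theta^2),\qquad\|T_2^{(1)}-H\|_4=O(q^{3/4}\theta). \tag{7}$$

*Step 2: the good event.* Let $W=GG^\top/b-I$. By (2), $\Sigma_\alpha=S(I+X)S$, where
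$$X=\mathrm{sym}(R_1WR_2^\top),\qquad R_1=S^{-1}R,\qquad R_2=S^{-1}(2\alpha I+\alpha^2U)R' .$$
Both $R_1$ and $R_2$ have 4-norm at most 3. Apply Lemma 5 with this $X$, once to $F$ and once to $F_1$.

We need two further estimates. First, define $\|Y\|_P=\|P^{1/2}Y\|_F$, so that $\|Y\|_P=O(\|Y\|_4)$ by Hölder's inequality. For fixed $Y_1,Y_2$,
$$\mathbb E\|Y_1WY_2\|_F^2=\big(\|Y_1\|_F^2\|Y_2\|_F^2+\|Y_1Y_2\|_F^2\big)/b .$$
Hence $\mathbb E\|X\|_P^2=O(\sqrt p/b)$. Second, with $e_l$ the standard basis and $r_j$ the columns of $R$,
$$\mathbb E|T_3[\tilde U-U]|^2\le\frac2b\sum_l\|R\,T_3[e_l]R'\|_F^2=\frac2b\sum_j\|T_3[r_j]R'\|_F^2=O(q^{3/2}\sqrt p/b).$$
By Markov's inequality, each of $\|X\|_P$ and $|T_3[\tilde U-U]|$ is $O(\eta)$ with probability at least $0.9$.

All four events hold together with probability at least $0.6$, and we assume them from now on. The truncated series in the predictor differs from $H^{-1}$ by at most $\tau$ in operator norm. Therefore $|\tilde u-u|=O(\theta^2)$.

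*Step 3: centring.* Let $J=(I+X)^{1/2}$ and $F_2(x)=F_1(Jx)$. The centring iteration and the quantities $|a'|,\Phi',\nu'$ do not depend on the choice of square root of the covariance. We may thus analyse the candidate with the factor $CSJ$.

By (7) and Lemma 5, the mean gradient of $F_2$ is $O(\sqrt q\,\theta^2)$ and its mean Hessian is within $\frac14$ of $I$. In the coordinates of $F_2$, centring starts at $y_0=\alpha(SJ)^{-1}(\tilde u-u)$. So Lemma 4 applies with $\zeta=O(\sqrt q\,\theta^2)$, and it gives $|a'|\le\tau$.

Let $y'=\alpha u+SJy_\ell$ be the final mean in the coordinates of $F$. Let $H'$ be the candidate's mean Hessian, and put $K=J^{-1}H'J^{-1}$. Combining Lemma 4, Lemma 5 and (7),
$$\|K-H\|_4=O(q^{3/4}\theta). \tag{8}$$

*Step 4: the first-order gain.* The function $\varphi(y,t)=\mathbb E_\xi F(y+(I+tU)J\xi)$ is jointly convex. By Lemmas 4 and 5,
$$\varphi(y',\alpha)\ge T_0^{(1)}-O(\eta+q\theta^4),\qquad\varphi(0,0)\le T_0+O(\eta).$$
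By the definition of $d_z$,
$$T_0^{(1)}-T_0=\mathbb Ed_z+\alpha\langle a,u\rangle+\alpha\langle U,H\rangle .$$
At $(y',\alpha)$ we have $|\nabla_y\varphi|=O(\tau)$, and integration by parts gives $\partial_t\varphi=\operatorname{tr}(US^{-1}KJ^2)$. Both $\langle\nabla_y\varphi,y'\rangle$ and $\alpha\langle a,u\rangle$ are $O(\theta^3)$. Convexity gives $\varphi(y',\alpha)-\varphi(0,0)\le\langle\nabla_y\varphi,y'\rangle+\alpha\,\partial_t\varphi$, and so
$$\alpha\operatorname{tr}(US^{-1}KJ^2)-\alpha\langle U,H\rangle\ge\mathbb Ed_z-O(\sqrt{c_0}\,\theta^2).$$
Next, $U=US^{-1}+\alpha U^2S^{-1}$ and $\|S^{-1}KJ^2-I\|\le\frac12$. Replacing $US^{-1}$ by $U$ therefore raises the left side by at least $\frac12\alpha^2\|U\|_F^2$. Since $\mathbb Ed_z+\frac12\alpha^2\|U\|_F^2=\psi(\alpha)\ge\theta^2/4$ and $\alpha\le3\theta$, we obtain
$$\operatorname{tr}(UKJ^2)-\langle U,H\rangle\ge\theta/15. \tag{9}$$

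*Step 5: the change in the Hessian.* Let $Y=J-I=X(I+J)^{-1}$. Both $\|Y\|$ and $\|Y\|_P$ are $O(\eta)$. Because $H$ commutes with $P$,
$$\|KY\|_P\le\|H\|\|Y\|_P+\|K-H\|_P\|Y\|=O(\eta).$$
The change $\Delta=H'-H$ equals $(K-H)+KY+YKJ$. With (8), this gives
$$\|\Delta\|+\|\Delta\|_P=O(q^{3/4}\theta). \tag{10}$$
The matrix $YK-KY$ is antisymmetric, so $\operatorname{tr}(U(YK-KY))=0$. Hence
$$\langle U,H'\rangle-\operatorname{tr}(UKJ^2)=\operatorname{tr}\big(U(YK-KY)J\big)=\operatorname{tr}(UYKY)-\operatorname{tr}(UKY^2).$$
Write $U=P^{1/2}U_0P^{1/2}$ with $\|U_0\|\le1$. The right side then has absolute value at most $\|K\|\|Y\|_P^2+\|KY\|_P\|Y\|_P=O(\eta^2)$. By (9),
$$\langle U,\Delta\rangle\ge\theta/16. \tag{11}$$

*Step 6: the potential.* By (10), $\lambda\|\Delta\|\le1$. The Golden–Thompson inequality states that $\operatorname{tr}e^{Y_1+Y_2}\le\operatorname{tr}(e^{Y_1}e^{Y_2})$ for symmetric $Y_1,Y_2$. Combined with $e^t\le1+t+t^2$ for $|t|\le1$, it yields
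$$\operatorname{tr}\cosh\lambda(E+\Delta)\le\operatorname{tr}\cosh\lambda E+\lambda\langle\sinh\lambda E,\Delta\rangle+\lambda^2\hat\nu\|\Delta\|_P^2 .$$
By (10), $\lambda\|\Delta\|_P^2=O(q^{5/2}\theta^2)=O(c_0\theta)$. Using (5) and (11),
$$\Phi'\le\Phi-\lambda\hat\nu\theta\big(\tfrac1{16}-O(c_0)\big)+2\tau\le\Phi-q\theta\nu/2 .$$
Finally, each ordered eigenvalue of $\lambda E$ moves by at most 1. So $\nu'\le e(\nu+\tau)\le3\nu$. ∎

### B.4 Proof of the Main Theorem

We now fix $c_0$.

**Initial state.** At distance $r>r_0$ from $x_0$, the term added to $f$ has Hessian eigenvalues between $100\Gamma(1-r_0/r)$ and $100\Gamma$. For any $m$, the point $m+10^4r_0\xi$ lies within $100r_0$ of $x_0$ with probability below $0.01$, as one coordinate already shows. Thus, with the initial $C$ and $\beta$,
$$0.98I\preceq H\preceq1.01I\qquad\text{for every }m .$$
At $m=x_0$ the added term has mean gradient zero by symmetry, so $|a|\le\sqrt p$. Each centring step divides $|a|$ by at least 50. After centring, $|a|\le\tau$ and $\Phi\le p\cosh q\le e^{2q}$. The initial state is valid.

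**Accuracy of the estimates.** Let $Y\succeq0$. By Lemma 1 of [21], with probability at least $1-2e^{-t}$ the mean of $b'$ independent copies of $g^\top Yg$ differs from $\operatorname{tr}Y$ by at most
$$2\|Y\|_F\sqrt{t/b'}+2\|Y\|t/b' .$$
Apply this to $\mathrm{ch}(\lambda E)$ and to its square, with $t=\ln(8N(|\mathcal A|+1)/\omega)$. With probability at least $1-\omega/2$, every estimate in the first $N$ passes satisfies
$$|\hat\Phi-\Phi|\le\theta\nu/10,\qquad|\hat\nu-\nu|\le\theta\nu/10. \tag{12}$$
This includes the estimates for all candidates, whether or not they are valid.

Under (12), and since $q\ge10$, the test (3) has two properties.

* An accepted candidate satisfies
$$\Phi'\le\hat\Phi'+\theta\hat\nu'/5\le\hat\Phi-q\theta\hat\nu/4\le\Phi-q\theta\nu/5\le\Big(1-\frac{q\theta}{5\sqrt p}\Big)\Phi. \tag{13}$$
* The candidate of Lemma 6 passes the test, because
$$\hat\Phi'+\theta\hat\nu'/5\le\Phi'+\theta\nu\le\Phi-0.4\,q\theta\nu\le\hat\Phi-q\theta\hat\nu/4 .$$

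**Validity is preserved.** Assume (12). An accepted step lowers $\Phi$ and restores $|a|\le\tau$. When $\beta$ is increased, $\Phi\le6p$, so $\|E\|\le\frac1{40}$ by (6). Afterwards $\|E\|\le\frac1{20}$, and hence $\Phi\le p\cosh q\le e^{2q}$.

Between accepted steps, $a$ and $H$ are multiplied by the same factor. By (6) this factor is at most $9/7$, so $|a|\le2\tau$. Every state is therefore valid.

**Geometric decrease.** At a valid state, let $x_*$ minimise $F$ and put $g_0=F(0)-F(x_*)$. Since $\nabla^2F\succeq H/\bar\kappa\succeq I/(2\bar\kappa)$, we have $|x_*|\le2\sqrt{\bar\kappa g_0}$. Convexity and integration by parts give
$$g_0\le\mathbb EF(\xi)-F(x_*)\le\mathbb E\langle\nabla F(\xi),\xi-x_*\rangle=\operatorname{tr}H-\langle a,x_*\rangle\le\tfrac98p+\tfrac12\sqrt{g_0}.$$
Hence $g_0\le2p$, and $f(m)-\min f\le2p/\beta$. After $r$ increases of $\beta$,
$$|\nabla f(m)|^2\le4\Gamma p/\beta=4\cdot10^{10}\,p\kappa^2\,1.02^{-r}\,|\nabla f(x_0)|^2 .$$
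This is the stated bound. In particular, Step 1 ends after at most $r_{\max}$ increases.

**Number of passes.** By (13) and $1\le\Phi\le e^{2q}$, at most $10\sqrt p/\theta$ steps are accepted at each value of $\beta$. So under (12), fewer than $N/4$ passes either increase $\beta$ or accept a step.

Call an index $j\le N$ *bad* if all of the following hold:

* pass $j$ takes place and starts from a valid state;
* its first estimate satisfies (12) and $\hat\Phi>5p$;
* the event of Lemma 6 fails.

The second condition implies $\Phi\ge4p$. So, conditionally on the earlier passes, each index is bad with probability at most $\frac12$. By the Azuma–Hoeffding inequality, at least $N/4$ indices are not bad, except with probability $e^{-N/8}\le\omega/2$.

Under (12), a pass that takes place and is not bad either increases $\beta$ or accepts a step. Consequently, with probability at least $1-\omega$, all states are valid and Step 1 ends within $N=O(L^{3.5}\sqrt p)$ passes.

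**Communication.** A pass uses $O(\ell)=O(L)$ exchanges. Indeed, every polynomial in $E$ that it applies has degree at most $3\ell$, and the candidates are processed together. Each exchange, including the broadcasts of random vectors, contains
$$O(b+|\mathcal A|\,b')=O(L^{12.5}\sqrt p)$$
vectors. Step 1 thus uses $O(L^{4.5}\sqrt p)$ exchanges and $O(L^{17}p)$ vectors. The bound on rounds follows from Section 2.

**Quadratic decrease.** A Newton step from $x$ to $x^+$ satisfies
$$|\nabla f(x^+)|\le\frac\delta2|x^+-x|^2\le\frac{\delta}{2\gamma^2}|\nabla f(x)|^2=\frac{|\nabla f(x)|^2}{2c_1}.$$
So $\epsilon_l=|\nabla f(x_{s+l})|/(2c_1)$ obeys $\epsilon_0\le\frac12$ and $\epsilon_{l+1}\le\epsilon_l^2$. Hence $\epsilon_l\le2^{-2^l}$. Each iteration is one exchange of $p+1$ vectors, which takes $O(p/B+D)$ rounds. ∎
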